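# A Sharp Time Step Threshold for STERGMs with Degree-Capped GWESP Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges dissolution approximation (EDA) turns an exponential-family random graph model (ERGM) into a separable temporal model (STERGM) whose ties last $D$ time steps on average. Klumb et al. (2021) proved that, on a fixed node set, its equilibrium converges to the ERGM as $D\to\infty$. We determine how far this can be improved for `edges + degree + gwesp` models on $n$ nodes. We assume a fixed degree cap of at least 3, a decay $0\le\alpha<\log(5/3)$, and coefficients scaled to give linearly many edges and triangles. Put $\gamma=1-e^{-\alpha}/3$. If $2\le D=o(n^\gamma)$, then every stationary process whose ties dissolve independently with hazard $1/D$ has equilibrium at total variation distance $1-o(1)$ from the ERGM, however its ties are formed. For separable processes we find the sharp threshold $D^*$, an explicit multiple of $n^\gamma$. Below $(1-\varepsilon)D^*$ the error cannot vanish, and above $D^*$ it vanishes for an explicit STERGM. The error of the EDA, averaged over an interval of edges coefficients, vanishes exactly when $D/D^*\to\infty$. For these models, no change to the formation mechanism can improve the exponent of the EDA's time step.

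## 1 Introduction

Temporal exponential-family random graph models describe networks that evolve in discrete time (Hanneke et al., 2010). In the separable subclass, formation and dissolution are conditionally independent within a step (Krivitsky and Handcock, 2014). Often the available data are one cross-section and the ages of its ties (Krivitsky, 2022). One then seeks a process that has a fitted ERGM as its equilibrium and whose ties last $D$ steps on average.

Carnegie et al. (2015) introduced the EDA for this purpose. It uses the ERGM as the formation model, with $\log(D-1)$ subtracted from the edges coefficient. Klumb et al. (2021) proposed subtracting $\log D$ instead. They showed that an independent dyad with log odds $\eta$ can be matched exactly if and only if $D\ge e^\eta$. For dyad-dependent models, they proved that both versions have error $\mathcal O(1/D)$ on a fixed node set and that the continuous-time limit is exact. Butts (2023) treats that limit together with other continuous-time processes having ERGM equilibria.

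Increasing $D$ means simulating more steps per unit of real time. The results above do not say how $D$ must grow with the network, or whether a better formation model would remove the need for it to grow. The condition $D\ge e^\eta$ is vacuous for sparse dyad-independent models, and we know of no published lower bound for sparse dyad-dependent ones.

We answer both questions for a degree-capped version of the clustered model simulated by Klumb et al., including their decay $\alpha=0.5$. At that decay, $D$ must be at least of order $n^{0.79\ldots}$. The obstruction comes from pairs of triangles that share an edge. The ERGM has about $n^\gamma$ such pairs, but only $\mathcal O(1)$ four-cycles whose edges lie in no triangle. Dissolving the shared edge turns the first structure into the second.

Section 2 defines the models, and Section 3.1 states the results. Sections 3.2 and 3.3 supply supporting facts about STERGM equilibria and about the ERGM. Section 3.4 proves the lower bounds, Section 3.5 proves the matching upper bounds, and Section 4 discusses the assumptions.

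## 2 Materials and Methods

### 2.1 Terminology, Notation, and Conventions

Networks are undirected and loop-free, have $n$ nodes, and are identified with their edge sets. For a dyad $d$, let $s_x(d)$ be the number of common neighbors of its endpoints in $x$. A *diamond* is a four-cycle with one diagonal, its *chord*. A four-cycle is *bare* if none of its edges lies in a triangle.

We write $\|\mu-\pi\|=\max_B|\mu(B)-\pi(B)|$ for total variation distance, and $\mu(g)$ for the mean of $g$ under $\mu$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. Constants may depend on the fixed parameters below. They are uniform when the parameter $a$ ranges over a bounded set.

### 2.2 The Cross-Sectional Model

Fix $0\le\alpha<\log(5/3)$ and put $q=1-e^{-\alpha}$, so that $0\le q<2/5$. The `gwesp` statistic (Hunter, 2007) is
$$G(x)=\sum_{d\in x}w_{s_x(d)},\qquad w_0=0,\quad w_j=1+q+\dots+q^{j-1}.$$
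Fix real numbers $a,b$, an integer $\Delta\ge3$, and positive degree weights $\omega_0,\dots,\omega_\Delta$. Set $\omega_k=0$ for $k>\Delta$. The target ERGM is
$$\pi(x)\propto e^{\theta_1|x|+\theta_2G(x)}\prod_v\omega_{\deg_x(v)},\qquad \theta_1=a-\log n,\quad\theta_2=b+\tfrac13\log n.\tag{1}$$
We take $n$ large enough that $\theta_2\ge0$. A network is *capped* if all its degrees are at most $\Delta$.

The offset in $\theta_1$ is that of Krivitsky et al. (2011). The offset in $\theta_2$ is the one Chakraborty et al. (2024) used for the number of nodes in triangles. Lemma 4(c) confirms that (1) has linearly many triangles.

### 2.3 The Dynamic Models

Throughout, $D=D_n\ge2$. A *constant-hazard process* is a stationary sequence of networks $(X_t)$ with the following property. Given the history up to time $t$, the edges of $X_t$ are absent from $X_{t+1}$ independently, each with probability $1/D$. Formation is unrestricted, and may use the whole history and the current step's dissolutions. The law $\mu$ of $X_0$ is the *equilibrium*. The process is *separable* if the same property holds when we also condition on the new edges $X_{t+1}\setminus X_t$.

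A *constant-hazard STERGM* is the separable process defined by a formation weight $f$ that is positive on capped networks and zero elsewhere. From state $x$, it draws $z\supseteq x$ with probability proportional to $f(z)$. It then adds $z\setminus x$ and dissolves each edge of $x$ independently with probability $1/D$. Thus the cap is a degree term with coefficient $-\infty$ in the formation model.

For $\sigma\in\{-1,0,1\}$, let $\mu_\sigma$ be the equilibrium for $f(z)=\pi(z)(D+\sigma)^{-|z|}$. The old EDA is $\sigma=-1$ and the new EDA is $\sigma=0$. The choice $\sigma=1$ is a convenient third version.

## 3 Results

### 3.1 Overview of Results

Define
$$\gamma=\frac{2+q}{3}=1-\frac{e^{-\alpha}}3,\qquad D^*=2\,e^{\theta_1+(5+q)\theta_2}\max_{2\le k<\Delta}\Big(\frac{\omega_{k+1}}{\omega_k}\Big)^2.\tag{2}$$
Then $2/3\le\gamma<4/5$, and $D^*$ is a constant multiple of $n^\gamma$. Also put $\delta=\min\{1/175,\,(2-5q)/3\}>0$. All three theorems concern the model (1) under the assumptions of Section 2.2.

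**Theorem 1 (arbitrary formation).** *If $D=o(n^\gamma)$, then every sequence of constant-hazard processes has $\|\mu-\pi\|\to1$.*

**Theorem 2 (the separable threshold).**

*(a) If $\limsup D/D^*<1$, then every sequence of separable constant-hazard processes has $\liminf\|\mu-\pi\|>0$.*

*(b) If $D>D^*$, there is a constant-hazard STERGM with $\|\mu-\pi\|=\mathcal O(n^{\gamma-\delta}/D)=o(1)$. Its formation model has the terms of (1) and some further terms, whose number depends only on $\Delta$.*

**Theorem 3 (the EDA).**

*(a) If $D=\mathcal O(n^\gamma)$, then $\liminf\|\mu_\sigma-\pi\|>0$ for each $\sigma\in\{-1,0,1\}$.*

*(b) We have $\|\mu_1-\pi\|=\mathcal O(n^\gamma/D)$. For $\sigma\in\{-1,0\}$, the same bound holds for the average of $\|\mu_\sigma-\pi\|$ over $a$ in any fixed bounded interval of positive length.*

Theorem 2 is an asymptotic, dyad-dependent counterpart of the condition $D\ge e^\eta$. The odds of a single dyad are replaced by the sum of the conditional odds of the two diagonals of a bare four-cycle.

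### 3.2 The Equilibrium of a Constant-Hazard STERGM

To *thin* a set of edges is to delete each one independently with probability $1/(D+1)$. The next lemma uses an auxiliary network in a way similar to the field dynamics of Chen et al. (2021).

**Lemma 1.** *The unique equilibrium of the STERGM with weight $f$ is obtained by drawing $Z$ from $\nu(z)\propto f(z)(D+1)^{|z|}$ and thinning it.*

*Proof.* Draw $Z\sim\nu$. On each edge of $Z$, run an independent stationary two-state chain that switches off with probability $1/D$ and switches on with probability 1. Each chain is on with probability $D/(D+1)$. So the sets $X_0$ and $X_1$ of edges that are on at times 0 and 1 both have the stated law.

For $x\subseteq z$, we have $P(Z=z,X_0=x)\propto f(z)D^{|x|}$. Given $X_0=x$, the network $Z$ is therefore the STERGM's formation draw. The network $X_1$ consists of $Z\setminus x$ and the surviving edges of $x$, so $X_0\to X_1$ is a STERGM transition. The equilibrium is unique because every state can move to the empty network. ∎

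### 3.3 Four-Cycles in the ERGM

#### 3.3.1 Clusters

Call two edges linked if they lie in a common triangle. The *clusters* of a network are the classes of the equivalence relation this generates. A cluster is a single edge, a triangle, a diamond, or *large*, meaning that it has at least three triangles.

The statistic $G$ is additive over clusters, and removing one cluster leaves the others unchanged. Also $w_j<5/3$. Hence there is a constant $K$ such that, whenever $C$ is a cluster of $x$,
$$\pi(x)\le W(C)\,\pi(x\setminus C),\qquad W(C)=K^{|C|}n^{-|C|+G(C)/3}.$$
It follows that for $X\sim\pi$, distinct $C_1,\dots,C_r$, and any set $B$ of networks,
$$P\big(C_1,\dots,C_r\text{ are clusters of }X,\ X\setminus\textstyle\bigcup_i C_i\in B\big)\le\pi(B)\prod_iW(C_i).\tag{3}$$

The next proof adapts the random-order counting method of van der Hoorn et al. (2019).

**Lemma 2.** *Consider all possible capped clusters containing a given node $v$. The sum of $W(C)$ is $\mathcal O(1)$ over single edges and triangles, and $\mathcal O(n^{\gamma-1})$ over diamonds. The sum of $|C|W(C)$ over large clusters is $\mathcal O(n^{\gamma-1-\delta})$.*

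*Proof.* An edge, a triangle, and a diamond have $G=0$, $3$, and $5+q$. This gives the first two claims.

Let $C$ be large, with $m$ edges. We can build it from triangles, each sharing an edge with an earlier one. Each new node brings two new edges, so a cluster on $h$ nodes has $m\ge2h-3$.

Suppose $m\le8$. Then $C$ is one of the following:

- the complete graph $K_4$;
- a graph with five nodes, seven edges, and three triangles;
- a graph with five nodes, eight edges, and at most five triangles.

Since $w_j\le1+q(j-1)$ for $j\ge1$, the respective values of $G$ are at most $6+6q$, $7+2q$, and $8+7q$. The contributions are $\mathcal O(n^{2q-1})$, $\mathcal O(n^{(2q-2)/3})$, and $\mathcal O(n^{(7q-4)/3})$. Each is $\mathcal O(n^{\gamma-1-\delta})$.

Now suppose $m\ge9$. Give the edges independent uniform arrival times in $[0,1]$. Call $d$ *redundant* if earlier edges join its endpoints by a path of length 2 or 3, and let $p_d$ be the probability of this. We bound $p_d$ according to $j=s_C(d)$. When $j\le2$, some triangle avoiding $d$ shares an edge with a triangle containing $d$, because $C$ is large.

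- If $j=1$, then $d$ is an outer edge of a diamond, so $p_d\ge\int_0^1(t^2+t^3-t^4)\,dt=23/60$.
- If $j=2$ and $d$ lies in a $K_4$, then $p_d\ge1/2$. Indeed, three of the six edges of a $K_4$ are redundant within it in any order.
- If $j=2$ and $d$ lies in no $K_4$, then $d$ is an outer edge of a diamond and has a shared partner outside that diamond. So $p_d\ge1-\int_0^1(1-t^2-t^3+t^4)(1-t^2)\,dt=69/140$.
- If $j\ge3$, then $p_d\ge1-\int_0^1(1-t^2)^j\,dt$.

Let $\bar w_j$ and $\bar G$ denote the values of $w_j$ and $G$ at $q=2/5$. The bounds compare as follows.

| $j$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| lower bound on $3p_d$ | $23/20$ | $207/140$ | $57/35$ | $187/105$ |
| $\bar w_j$ | $1$ | $7/5$ | $39/25$ | $<5/3$ |

In every case $3p_d\ge\bar w_j+12/175$. Some order therefore has at least $\bar G(C)/3+4m/175$ redundant edges. In this order, the other edges form a connected spanning subgraph $S$ of $C$, say with $k$ edges. Some edge of $C$ has $j\ge2$, so $G(C)\le\bar G(C)-(2/5-q)$. Thus
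$$W(C)\le K^m\,n^{-k-4m/175-(2/5-q)/3}.$$

There are at most $(4n)^k$ choices of $S$. To see this, note that a depth-first search from $v$ encodes $S$ as a labeled rooted plane tree with $k$ edges, if revisited nodes are recorded as leaves.

To recover $C$ from $S$, repeatedly take the first untested dyad at distance 2 or 3 in the current graph, and add it if it belongs to $C$. The procedure ends at $C$, since otherwise the earliest missing edge, being redundant, would have been tested and added. It makes at most $m\Delta^3$ tests, so each $S$ yields at most $2^{m\Delta^3}$ clusters with $m$ edges.

Summing over $k\le m$ and $m\ge9$, the total contribution is at most
$$n^{-(2/5-q)/3}\sum_{m\ge9}\big(K'n^{-4/175}\big)^m=\mathcal O(n^{\gamma-1-1/175})$$
for a constant $K'$. ∎

#### 3.3.2 Sites

Call a dyad *soft* if it has at most one shared partner, and *hard* otherwise. A *square* is a four-cycle of soft edges. A *site* is a square that shares no node with another square, and on which no outside node has two neighbors.

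A site cannot have both diagonals, since its edges would then be hard. It therefore has three possible states: chordless, or with one of two chords. The *frame* of a network is what remains when the chords of its sites are removed.

**Lemma 3.** *Changing the state of a site does not change the set of sites. Under $\pi$, given the frame, the states of the sites are independent. The chordless state has weight 1, and the state with chord $uv$ has weight*
$$r_{uv}=e^{\theta_1+(5+q)\theta_2}\,\frac{\omega_{k_u+1}\,\omega_{k_v+1}}{\omega_{k_u}\,\omega_{k_v}},$$
*where $k_u$ and $k_v$ are degrees in the frame.*

*Proof.* A chord of a site is hard, and it lies in exactly two triangles, both inside the site. Toggling it moves the shared partner counts of the four cycle edges between 0 and 1, and affects the count of no other edge. So the soft edges, and hence the squares, are unchanged. The condition on outside nodes is also unchanged for every square, since no other square meets the site.

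Sites are disjoint, and adding a chord raises $G$ by $5+q$. The product form now follows from (1). ∎

For a site $Q$, let $\rho_Q$ be the sum of its two chord weights. Then $\rho_Q\le D^*$.

Fix a maximizer $k^*$ in (2). Call a site *critical* if all four of its nodes have frame degree $k^*$, so that $\rho_Q=D^*$. Let $M$ be the number of critical sites, of which $M_0$ are chordless and $M_1$ have a chord. With $\Lambda=M/D^*$, Lemma 3 gives
$$\pi(M_0=0)=\pi\big((1+1/D^*)^{-M}\big)\ge\pi(e^{-\Lambda}).\tag{4}$$

We will also use a *locality* property, which is immediate from the definitions. Whether a four-cycle is a critical site, and its state, depend only on the dyads with an endpoint within distance 2 of it.

#### 3.3.3 Counts

**Lemma 4.** *The following hold under $\pi$.*

*(a) The expected number of four-cycles is $\mathcal O(n^\gamma)$. The expected number of bare four-cycles is $\mathcal O(1)$.*

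*(b) The expected number of hard edges is $\mathcal O(n^\gamma)$. The expected number of hard edges that are not chords of sites is $\mathcal O(n^{\gamma-\delta})$.*

*(c) Let $H$ be a fixed connected capped graph on $h\ge2$ nodes, and suppose $\psi=h-|H|+G(H)/3$ lies in $(0,1]$. Then for some $c>0$, with high probability at least $cn^\psi$ components are copies of $H$.*

A triangle has $\psi=1$. A diamond with trees attached has $\psi=\gamma$.

*Proof.* (a) By (3) and Lemma 2, the expected number of edges in diamond or large clusters is $\mathcal O(n^\gamma)$. Each such edge lies on at most $\Delta^2$ four-cycles.

Any other four-cycle has its edges in four distinct clusters, each an edge or a triangle. They are distinct because two cycle edges in one triangle would create a diamond. The edge and triangle clusters containing a given dyad have total weight $\mathcal O(1/n)$. By (3), the expected number of these cycles is $\mathcal O(n^4n^{-4})$. They include all bare four-cycles.

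(b) A hard edge either lies in a large cluster or is the chord of a diamond cluster. By Lemma 2, it remains only to count the diamond clusters $C$ whose outer cycle is not a site.

That cycle is a square. So either an outside node has two neighbors on it, or another square meets it. In both cases, $X\setminus C$ contains a path of length at most 3 between two nodes of $C$, or a four-cycle through a node of $C$. By symmetry, the cap, and (a), the networks with this property have $\pi$-probability $\mathcal O(n^{\gamma-1})$. By (3), the expected number of such $C$ is $\mathcal O(n^{2\gamma-1})=\mathcal O(n^{\gamma-\delta})$.

(c) We first find linearly many isolated nodes. Call a node *plain* if every cluster containing it is an edge or a triangle. By (3) and Lemma 2, at least $n/2$ nodes are plain with high probability. Put $m=\lfloor\varepsilon n\rfloor$, and let $B$ be the set of capped networks with at least $n/2$ plain nodes and at most $m$ isolated nodes.

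Given $x\in B$ and a set $S$ of $m$ plain nodes, remove all clusters meeting $S$. The resulting network $y$ has at most $(\Delta+2)m$ isolated nodes, and these include $S$. The networks $x$ that lead to a given pair $(y,S)$ have total probability at most
$$\pi(y)\prod_C\big(1+W(C)\big)\le\pi(y)\,e^{K''m},$$
where the product is over edges and triangles meeting $S$, and $K''$ is a constant independent of $\varepsilon$. Summing over pairs gives
$$\pi(B)\le e^{K''m}\binom{(\Delta+2)m}{m}\Big/\binom{\lceil n/2\rceil}{m}\le\big(2e^{K''}(\Delta+2)\varepsilon\big)^m.$$
This tends to zero for a small fixed $\varepsilon$.

Let $U$ be the set of nodes that are isolated or lie in components isomorphic to $H$. We have shown that $u=|U|\ge\varepsilon n$ with high probability. Condition on $U$ and on the network outside $U$. The number $J$ of copies of $H$ then satisfies
$$\frac{P(J=j+1)}{P(J=j)}=\frac{(u-jh)(u-jh-1)\cdots(u-jh-h+1)}{j+1}\;\Theta(n^{\psi-h}).$$
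For small $c$, this ratio is at least 2 whenever $u\ge\varepsilon n$ and $j\le2cn^\psi$. Hence $P(J<cn^\psi)\to0$. ∎

Apply (c) to a diamond with $k^*-2$ leaves attached at each node. This gives $\Lambda\ge c'$ with high probability, for a constant $c'>0$. By (a), $\Lambda$ has bounded mean. Therefore
$$\liminf\,\pi\big(e^{-\Lambda}-e^{-(1+\varepsilon)\Lambda}\big)>0\qquad\text{for every fixed }\varepsilon>0.\tag{5}$$

### 3.4 Derivation of the Lower Bounds

#### 3.4.1 Arbitrary Formation: Proof of Theorem 1

Start with a diamond, and call the two nodes off the chord its *tips*. Give each tip $\Delta-2$ new neighbors, and give each of these $\Delta-1$ new leaves. Call the resulting graph $H$.

Suppose a capped network lacks the chord of a copy of $H$ but contains all its other edges. The tips and their new neighbors already have degree $\Delta$, so they have no further edges. No tip then has a common neighbor with an endpoint of the missing chord. Hence the outer cycle is bare, whatever other edges have been formed.

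Put $\ell=(n^\gamma/D)^{1/2}$, which tends to infinity. Let $B$ be the set of capped networks with at least $cn^\gamma$ components isomorphic to $H$ and at most $\ell$ bare four-cycles. By Lemma 4, $\pi(B)\to1$ for some $c>0$.

Fix $j\ge1$ and condition on a value of $X_0$ in $B$. The first dissolution times of its edges are independent and geometric. Say that a copy of $H$ *breaks* if its chord first dissolves at step $j$ and its other edges survive all $j$ steps. The components isomorphic to $H$ break independently, each with probability at least $2^{-j|H|}/D$.

The number that break is thus binomial with mean at least a constant times $\ell^2$. It exceeds $\ell$ with high probability. When it does, $X_j$ is either uncapped or has more than $\ell$ bare four-cycles. Hence
$$P(X_0\in B,\ X_j\in B)\to0.$$

For any fixed $N$, stationarity and the Bonferroni inequality now give
$$1\ge P\Big(\bigcup_{t=1}^N\{X_t\in B\}\Big)\ge N\mu(B)-o(1).$$
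So $\mu(B)\to0$, and $\|\mu-\pi\|\to1$. ∎

#### 3.4.2 Separable Formation: Proof of Theorem 2(a)

By Theorem 1 and passage to subsequences, we may assume that $D$ is of order $n^\gamma$. We may also assume $D\le D^*/(1+2\varepsilon)$ for a fixed $\varepsilon>0$.

We first show that the set $A=X_1\setminus X_0$ of new edges is small. Let $g(x)=\min(|x|,\Delta n)$. By stationarity,
$$E\big[g(X_1)-g(X_0\cap X_1)\big]=E\big[g(X_0)-g(X_0\cap X_1)\big]\le\Delta n/D.$$
For the inequality, mark $g(X_0)$ edges of $X_0$ and note that the decrease in $g$ is at most the number of marked edges that dissolve. The variable on the left is nonnegative, and it is at least $\min(|A|,\Delta n/2)$ when $X_0$ is capped. Hence
$$P\big(X_0\text{ is capped and }|A|>\sqrt n\big)\le\Delta\sqrt n/D\to0.$$

Condition on a capped $X_0$ and on a set $A$ with $|A|\le\sqrt n$. By separability, the edges of $X_0$ still dissolve independently with probability $1/D$. Call a critical site of $X_0$ *untouched* if no edge of $A$ has an endpoint within distance 2 of it. All but $\mathcal O(\sqrt n)$ critical sites are untouched.

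With probability $1-\mathcal O(n/D^2)=1-o(1)$, no site loses both its chord and another edge with an endpoint within distance 2. On this event, Lemma 3 and locality show that an untouched critical site that loses its chord is a chordless critical site of $X_1$.

Define $\phi(x)=(1-1/D)^{M_1(x)}$ for capped $x$, and $\phi(x)=1$ otherwise. Since $\sqrt n=o(D)$, we have shown that
$$\mu(M_0=0)\le\mu(\phi)+o(1).$$
On the other hand, for large $n$, Lemma 3 gives
$$\pi(\phi)=\pi\bigg(\Big(1-\frac{D^*}{(1+D^*)D}\Big)^{M}\bigg)\le\pi\big(e^{-(1+\varepsilon)\Lambda}\big).$$

The function $\mathbf 1\{M_0=0\}-\phi$ takes values in $[-1,1]$. Its mean under $\mu$ is at most $o(1)$. By (4) and (5), its mean under $\pi$ is bounded below by a positive constant. ∎

#### 3.4.3 The EDA: Proof of Theorem 3(a)

As before, we may assume that $D$ is of order $n^\gamma$. Write $\pi_a$ for the model (1) with parameter $a$, and put
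$$\tau=\log\frac{D+1}{D+\sigma}\in[0,4/D].$$
By Lemma 1, a sample $X\sim\mu_\sigma$ is a thinning of $Z\sim\pi_{a+\tau}$. First thin the chords of the sites of $Z$ to obtain $Z'$, and then thin the frame.

With high probability, at most $\sqrt n$ frame edges are deleted. By Lemma 3 and locality, $M(X)=M(Z)+\mathcal O(\sqrt n)$ on this event. So
$$\mu_\sigma(e^{-\Lambda})=E\,e^{-\Lambda(Z)}+o(1).$$

Condition on the frame and its deleted edges. Each critical site is then independently chordless in $Z'$ with probability
$$1-\frac{e^\tau D^*}{1+e^\tau D^*}\cdot\frac D{D+1}=(1+o(1))\Big(\frac1{D^*}+\frac1D\Big).$$
All but $\mathcal O(\sqrt n)$ critical sites are at frame distance more than 4 from the deleted edges. In $Z'$ their distance is more than 2, so they remain critical sites of $X$ in the same state. Thus
$$\mu_\sigma(M_0=0)\le E\,e^{-(1+D^*/D)\Lambda(Z)}+o(1).$$

Now apply (5) to $\pi_{a+\tau}$. The bounded function $\mathbf 1\{M_0=0\}-e^{-\Lambda}$ has mean at most a negative constant under $\mu_\sigma$. By (4), its mean under $\pi$ is nonnegative. ∎

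### 3.5 Derivation of the Matching Upper Bounds

#### 3.5.1 Deleting Soft Edges

We first show that the loss of soft edges is difficult to detect. The second-moment calculation follows the idea of Chatterjee (2007).

**Lemma 5.** *Start from $X\sim\pi$, and delete each currently soft edge at rate 1. The law at time $t$ is within $\mathcal O(t\sqrt n)$ of $\pi$ in total variation.*

*Proof.* Let $\mathcal L$ be the generator of this process on capped networks. Then $(\pi\mathcal L)(x)=\pi(x)F(x)$, where $F=\sum_dF_d$ and
$$F_d(x)=\begin{cases}\pi(x\cup\{d\})/\pi(x)&\text{if $d$ is soft and }d\notin x,\\-1&\text{if $d$ is soft and }d\in x,\\0&\text{if $d$ is hard.}\end{cases}$$
We have $\pi e^{t\mathcal L}-\pi=\int_0^t\pi\mathcal Le^{s\mathcal L}\,ds$, and Markov kernels contract the $\ell^1$ norm. So the distance is at most $\frac t2\,\pi(|F|)$.

A non-edge with no shared partner has $F_d=\mathcal O(1/n)$. Adding a non-edge with one shared partner raises $G$ by at most 3, so it has $F_d=\mathcal O(e^{\theta_1+3\theta_2})=\mathcal O(1)$. Each node lies in at most $\Delta^2$ dyads of the latter kind and in at most $\Delta$ edges. Hence $\sum_{d\ni v}|F_d(x)|=\mathcal O(1)$ for every node $v$ and every capped $x$.

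Deleting an edge $d'$ changes $F_d$ only if $d$ has an endpoint within distance 1 of an endpoint of $d'$. There are at most $2\Delta$ such nodes, so the deletion changes $F$ by $\mathcal O(1)$. Therefore
$$\pi(F^2)=\pi(\mathcal LF)=E\sum_{\text{soft }d\in X}\big(F(X\setminus\{d\})-F(X)\big)=\mathcal O(n).$$
The Cauchy–Schwarz inequality completes the proof. ∎

To apply the lemma, give each edge of $X\sim\pi$ an independent rate 1 Poisson clock, and put $t=\log(1+1/D)$. Each clock rings by time $t$ with probability $1/(D+1)$. We compare three networks at time $t$:

- $Y$, in which every edge that rang is deleted;
- $Y^\circ$, in which every frame edge that rang is deleted;
- $Y'$, in which an edge is deleted when it rings if it is soft at that moment.

Soft edges stay soft under deletions. So $Y=Y'$ unless a hard edge of $X$ rings. The chord of a site stays hard until an edge of its square is deleted. So $Y^\circ=Y'$ unless a hard frame edge rings, or a chord and an edge of its square both ring. Lemmas 4(b) and 5, with $\gamma-\delta>1/2$, give
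$$\|\mathrm{Law}(Y)-\pi\|=\mathcal O\Big(\frac{n^\gamma}D\Big),\qquad\|\mathrm{Law}(Y^\circ)-\pi\|=\mathcal O\Big(\frac{n^{\gamma-\delta}}D+\frac{n^\gamma}{D^2}\Big).\tag{6}$$

#### 3.5.2 A STERGM Attaining the Threshold: Proof of Theorem 2(b)

Define
$$\nu(z)=\pi(z)\prod_{\text{sites with a chord}}\Big(1+\frac1D\Big)\prod_{\text{chordless sites }Q}\Big(1-\frac{\rho_Q}D\Big).$$
This is positive on capped networks, because $\rho_Q\le D^*<D$. The total weight of each site is unchanged, since
$$(1-\rho_Q/D)+\rho_Q(1+1/D)=1+\rho_Q.$$
By Lemma 3, $\nu$ is a probability distribution, and it gives the frame the same law as $\pi$ does.

Take $f(z)=\nu(z)(D+1)^{-|z|}$. The additional formation statistics are the number of sites with a chord, and the numbers of chordless sites with each pattern of four degrees. By Lemma 1, the equilibrium $\mu$ is the thinning of $\nu$.

Thin the chords of the sites first. Each chord weight $r_{uv}(1+1/D)$ is multiplied by $D/(D+1)$ and returns to $r_{uv}$. The chordless weight therefore returns to 1. The resulting network has law exactly $\pi$, and its frame is unchanged.

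Thinning the frame then gives $\mu=\mathrm{Law}(Y^\circ)$. Since $D>D^*$, we have $n^\gamma/D^2=\mathcal O(1/D)$, and the claim follows from (6). ∎

#### 3.5.3 The EDA: Proof of Theorem 3(b)

By Lemma 1, $\mu_1=\mathrm{Law}(Y)$, so (6) proves the first claim. For the other versions, thinning contracts total variation. With $\tau$ as in Section 3.4.3, this gives
$$\|\mu_\sigma-\mu_1\|\le\|\pi_{a+\tau}-\pi_a\|.$$

Let $m(a)$ be the mean number of edges under $\pi_a$. It is increasing in $a$ and lies in $[0,\Delta n/2]$. The two Kullback–Leibler divergences between $\pi_a$ and $\pi_{a+\tau}$ sum to $\tau\,(m(a+\tau)-m(a))$. By Pinsker's inequality,
$$\int_{\mathbb R}\|\pi_{a+\tau}-\pi_a\|^2\,da\le\frac\tau4\int_{\mathbb R}\big(m(a+\tau)-m(a)\big)\,da\le\frac{\tau^2\Delta n}8.$$
By Cauchy–Schwarz, the average of $\|\mu_\sigma-\mu_1\|$ over a fixed interval is $\mathcal O(\sqrt n/D)$, which is $\mathcal O(n^\gamma/D)$. ∎

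## 4 Discussion

For the model (1), redesigning a separable formation model lowers the required duration from $D\gg D^*$ to $D>D^*$, and no further to first order. Giving up separability or the Markov property does not lower the exponent.

### 4.1 Interpreting the Threshold

As an illustration, take $\alpha=0.5$, equal degree weights, $n=1000$, $ne^{\theta_1}=1.4$, and $e^{\theta_2}=6$. Then (2) gives $D^*\approx44$, which lies within the range of durations (15 to 100) simulated by Klumb et al. With the same $a$ and $b$ and $n=100{,}000$, it gives $D^*\approx1700$. Our theorems are asymptotic, so these values indicate scale and are not finite-sample guarantees.

The lower bounds concern the whole equilibrium distribution. Particular statistics can be accurate at much shorter durations. By Lemma 1, for example, the mean edge count under $\mu_1$ has relative error $1/(D+1)$ at every network size. The proofs suggest checking the number of bare four-cycles as well as the fitted statistics.

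### 4.2 Dyad-Dependent Dissolution Does Not Help

The STERGM class of Klumb et al. also allows an arbitrary positive cross-sectional dissolution weight $f^-$, so that
$$T_{xy}=f(x\cup y)\,f^-(x\cap y)/C_x.$$
Suppose that the tie durations on every dyad are geometric with mean $D$. We show that the process is then a constant-hazard process, so Theorems 1 and 2(a) apply to it.

The numerator is symmetric in $x$ and $y$. Hence the chain is reversible, with equilibrium proportional to $C_x>0$ on capped networks. Put $S(x)=\sum_{y\subseteq x}f^-(y)$. In state $x$, an edge $d$ has hazard $\lambda(x)=S(x\setminus\{d\})/S(x)$.

Condition on $d\in X_0$ in equilibrium. Geometric durations give $P(d\notin X_1)=1/D$ and $P(d\notin X_{-1}\cup X_1)=1/D^2$. By reversibility and the Markov property, these probabilities are the first two moments of $\lambda(X_0)$. Its variance is therefore zero, and $\lambda\equiv1/D$.

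It follows that $S(x)\propto D^{|x|}$. Möbius inversion gives $f^-(y)\propto(D-1)^{|y|}$, which is independent dissolution with hazard $1/D$.

### 4.3 Scope of the Assumptions

Some control of high degrees is needed to keep (1) sparse. If $\omega_k=1$ for $k>\Delta$, the networks with a node adjacent to all others have total weight $\exp(\Omega(n^{4/3}))$. Those with $\mathcal O(n)$ edges have total weight only $\exp(\mathcal O(n\log n))$. Theorem 1 also uses the cap a second time, to stop a nonseparable process from replacing a dissolved chord with the other diagonal.

Two processes of Klumb et al. fall outside our definitions. The first is their exact chain $R$, which dissolves at most one edge per step. It is defined only when $D\ge|x|$ for every valid $x$, so it already requires $D$ of order at least $n$. The second is the EDA with the cap imposed as a constraint on the next network instead of as a formation term. That version couples formation to dissolution and changes the hazards, and we do not analyze it.

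### 4.4 Outlook

Three questions remain open. We have not found the best constant in the threshold for nonseparable processes. We have not determined whether the averaging over $a$ in Theorem 3(b) can be removed. Finally, at $\alpha=\log(5/3)$ the weight of copies of $K_4$ reaches the same order as that of diamonds, so larger decays will need a different analysis.
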